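\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bw}{{\bf w}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cF}{{\cal F}}

\title{A Universal Bound on the Entropy of MAP Estimation\\ for Generic Hidden Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many solutions Maximum a Posteriori (MAP) sequence estimation can have for a hidden Markov process with finitely many states and symbols. With $K$ hidden states the entropy of the solutions can be as large as $\ln K$ per symbol. We prove that for every emission matrix, and almost every irreducible transition matrix with a given pattern of zeros, it is less than {\em one bit} per symbol, whatever the value of $K$. This is optimal up to a constant factor: we construct open sets of strictly positive models whose entropy exceeds any given number below $\frac17\log_2 6\approx0.369$ bit. The best bound valid for almost all strictly positive models is shown to be a computable constant, which the same construction approaches. Finally, if the transition probabilities obey $r$ independent exact relations of the kind that produces ties, the largest possible entropy is $\frac12\ln r+o(1)$ as $r\to\infty$, again with no restriction on $K$.
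\end{abstract}

\section{Introduction}

A Hidden Markov Model (HMM) describes a Markov sequence $\bx$ that is seen only through a noisy record $\by$. The usual way to reconstruct $\bx$ is maximum a posteriori (MAP) estimation, carried out by the Viterbi algorithm \cite{rabiner}. The algorithm returns one most probable sequence, but there may be many.

Allahverdyan and Galstyan \cite{ag} measured this ambiguity by the entropy $\theta$, the exponential growth rate of the number of solutions. It is the zero-temperature entropy of a spin chain in a random field. For the binary symmetric HMM they found that $\theta>0$ above a critical noise level. They attributed this to frustration, and expected most of their findings to carry over to models with more states.

Here we ask how strong the effect can become. With $K$ hidden states $\theta\le\ln K$, and equality holds if all probabilities are uniform. That example is destroyed by a small perturbation, but some ties are not. If the two middle observations are equal, the state sequences
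\begin{equation}\label{bubble}
u\,u\,v\,u\qquad\hbox{and}\qquad u\,v\,u\,u
\end{equation}
have the same probability for all parameters, since they use the same transitions and emissions in a different order \cite{kuo,ps}. For sequences of length $N$ there are only polynomially many classes of such rearrangements, so some class has $K^{N-o(N)}$ members. One might therefore expect large generic models to support a large entropy.

We show that they do not. Our findings, for finite sets of states and symbols, are as follows.
\begin{enumerate}
\item Fix any emission matrix and any irreducible pattern of allowed transitions. For almost all transition probabilities $\theta\le\ln1.99<\ln 2$ (Theorem~\ref{t1}). The bound does not depend on the size of the model, and it holds for every possible observed sequence.
\item A larger entropy requires exact relations among the parameters. With $r$ independent relations on the transition probabilities, in the sense of Section~\ref{res}, $\theta\le\frac12\ln[8(r+1)]$. The best possible bound is $\frac12\ln r+o(1)$ as $r\to\infty$ (Theorem~\ref{t2}).
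\item The best bound $\theta^*$ that holds for almost all strictly positive models is the limit of an explicit finite extremal problem, and $\frac17\ln6\le\theta^*\le\ln1.99$. Every value below $\theta^*$ is exceeded on an open set of models (Theorem~\ref{t3}). We do not obtain $\theta^*$ in closed form.
\end{enumerate}

The reason for the first result is simple. Two MAP sequences that meet can exchange their tails. In a generic model this forces all solutions with the same states at times $k$ and $k+n$ to use the same transitions in between. Inside such a window the model has in effect at most $n+1$ states, and the argument can be repeated on each half of the window.

Section~\ref{map} defines the entropy and reduces it to finite blocks. Section~\ref{res} describes the relations that a generic model avoids. Section~\ref{rec} derives recursions for the number of solutions, and Section~\ref{ent} applies them and gives the examples. We end with a discussion of earlier work and of what remains open.

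\section{MAP estimation and its entropy}\label{map}

\subsection{Definitions}

Let $S$ be a set of $K$ hidden states and $A$ a finite alphabet. The hidden chain is stationary, with an irreducible transition matrix $p(v|u)$ and stationary distribution $p_{\rm st}$. The state $v$ emits the symbol $y$ with probability $\pi(y|v)$. Zeros are allowed in both matrices. Put $J(u,v)=-\ln p(v|u)$ and $h(v,y)=-\ln\pi(y|v)$. Given $\by=(y_1,\dots,y_N)$ of positive probability, MAP minimizes over $\bx\in S^N$ the energy
\[
H(\by,\bx)=-\ln p_{\rm st}(x_1)+\sum_{k=2}^N J(x_{k-1},x_k)+\sum_{k=1}^N h(x_k,y_k).
\]
Let $\cN_\delta(\by)$ be the number of sequences with $H\le H_{\min}+\delta N$. Thus $\cN_0(\by)$ counts the exact solutions. We define
\[
\theta_0=\liminf_{N\to\infty}\frac1N\sum_\by{\rm Pr}(\by)\ln\cN_0(\by),\qquad
\theta=\lim_{\delta\downarrow0}\limsup_{N\to\infty}\frac1N\sum_\by{\rm Pr}(\by)\ln\cN_\delta(\by).
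\]
The second quantity follows \cite{ag} in accepting every sequence whose energy per site is asymptotically minimal. Clearly $\theta_0\le\theta$. The entropy obtained from the slope of the free energy at temperature $T=0$ lies between the two, because
\[
\cN_0\le\sum_\bx e^{-(H-H_{\min})/T}\le\cN_\delta+K^Ne^{-\delta N/T}.
\]
We prove upper bounds for $\theta$ and lower bounds for $\theta_0$, so our results hold for all three definitions.

\subsection{Reduction to finite blocks}

A {\em walk of length $n$} is a sequence of states $\bx=(x_0,\dots,x_n)$. For a word $\bw\in A^{n-1}$ its energy is
\begin{equation}\label{energy}
E_\bw(\bx)=\sum_{k=1}^nJ(x_{k-1},x_k)+\sum_{k=1}^{n-1}h(x_k,w_k).
\end{equation}
Fix $\bw$ and the endpoints $x_0,x_n$. If the minimum of $E_\bw$ is finite, we call the set of minimizers a {\em ground set}. The next lemma is an elementary case of the principle that residual entropy is controlled by the most degenerate boundary conditions \cite{al}.

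\begin{lemma}\label{block}
If every ground set of length $n$ has at most $B_n$ elements, then $\theta\le\frac1n\ln(KB_n)$. This remains true if the average over $\by$ in the definition of $\theta$ is replaced by a maximum.
\end{lemma}

\begin{proof}
For fixed $n$ the energies (\ref{energy}) take finitely many values. Let $\Delta>0$ bound from below the differences between distinct finite values. Cut $\bx$ at the sites $1,n+1,\dots,\ell n+1$, where $\ell=\lfloor(N-1)/n\rfloor$. Call a block bad if it is not in the ground set for its endpoints and its observed word. Replacing all bad blocks by minimizers lowers $H$ by at least $\Delta$ per block. So a sequence counted by $\cN_\delta$ has at most $\delta N/\Delta$ bad blocks. At most $\ell+n$ sites are not interior to a block, and therefore
\[
\cN_\delta(\by)\le K^{\ell+n}B_n^{\,\ell}\sum_{j\le\delta N/\Delta}\binom{\ell}{j}K^{nj}.
\]
The exponential growth rate of the last sum tends to zero with $\delta$.
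\end{proof}

\section{Resonances}\label{res}

Let $c(\bx)\in\mathbb Z^{S\times S}$ be the vector whose entry $c_{uv}$ counts the transitions $u\to v$ in the walk $\bx$. Two walks are {\em tied} if they have the same length and endpoints, and $E_\bw(\bx)=E_\bw(\bx')<\infty$ for some $\bw$. We define the {\em resonance rank} of the model as
\[
r=\dim{\rm span}\{\,c(\bx)-c(\bx'):\ \bx\hbox{ and }\bx'\hbox{ are tied}\,\}.
\]
A non-zero vector $\zeta=c(\bx)-c(\bx')$ in this set expresses an exact relation: $\prod p(v|u)^{\zeta_{uv}}$ equals a ratio of products of emission probabilities. The rank is the number of independent relations of this kind.

The tie (\ref{bubble}) contributes nothing to $r$. In the binary symmetric HMM of \cite{ag}, on the other hand, the walks $(+,+,+,-)$ and $(+,-,-,-)$ are tied for $\bw=(+,-)$. This shift of a domain wall uses the relation $p(+|+)=p(-|-)$, so that model has $r\ge1$.

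For a strongly connected directed graph $G$ on $S$, let ${\cal M}_G$ be the manifold of transition matrices whose positive entries are exactly the edges of $G$. It is a product of open simplices and carries Lebesgue measure.

\begin{lemma}\label{generic}
Fix $G$ and $\pi$, and let $j\ge1$. The matrices $p\in{\cal M}_G$ with $r\ge j$ lie in a countable union of submanifolds of codimension $j$. In particular, $r=0$ for almost every $p\in{\cal M}_G$.
\end{lemma}

\begin{proof}
If $r\ge j$, then $p$ satisfies $j$ equations $\sum\zeta^{(i)}_{uv}\ln p(v|u)={\rm const}_i$, with linearly independent vectors $\zeta^{(i)}$ supported on $G$. Each equation is specified by two walks and a word, so only countably many systems occur. It suffices to show that the $j$ left-hand sides have independent differentials everywhere on ${\cal M}_G$.

Suppose the differential vanishes at $p$ for a real linear combination $\zeta$ of the $\zeta^{(i)}$. The only constraints on $p$ are its row sums, so $\zeta_{uv}=\kappa_up(v|u)$ for some vector $\kappa$. Tied walks have the same endpoints, hence $\sum_u\zeta_{uv}=\sum_u\zeta_{vu}$ for all $v$. This says that $\kappa$ is invariant under $p$, so it is a multiple of $p_{\rm st}$. Tied walks also have the same length, hence $\sum_u\kappa_u=\sum_{u,v}\zeta_{uv}=0$. Thus $\kappa=0$ and $\zeta=0$.
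\end{proof}

\section{Recursion relations}\label{rec}

\subsection{Families closed under splicing}

We keep only two properties of ground sets. An {\em $r$-family} of length $n$ is a non-empty set $\cF$ of walks of length $n$ with common endpoints, on any finite set of states, such that:
\begin{itemize}
\item[(i)] if $\bx,\bx'\in\cF$ and $x_k=x'_k$, then the spliced walk $(x_0,\dots,x_k,x'_{k+1},\dots,x'_n)$ is in $\cF$;
\item[(ii)] the vectors $c(\bx)$, $\bx\in\cF$, lie in an affine space of dimension at most $r$.
\end{itemize}
Let $f_r(n)$ be the largest size of such a family. The number of states is unrestricted, and $f_r(0)=f_r(1)=1$. We need three facts.

First, a ground set of a model of rank at most $r$ is an $r$-family. Indeed, (ii) follows from the definition of the rank. For (i), the energies of the two walks obtained by exchanging tails add up to twice the minimum, so both are minimizers.

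Second, suppose that some member of $\cF$ is in state $v$ at time $a$. Let $P_v$ be the set of prefixes $(x_0,\dots,x_a)$ of such members, and $Q_v$ the set of their suffixes $(x_a,\dots,x_n)$. By (i), any of these prefixes can be joined to any of these suffixes within $\cF$. Fixing one suffix shows that $P_v$ is an $r$-family. Likewise $Q_v$ is an $r$-family.

Third,
\begin{equation}\label{support}
\hbox{the members of $\cF$ together use at most $(r+1)n$ distinct transitions.}
\end{equation}
To see this, choose a basis of the linear span of the vectors $c(\bx)$ from among these vectors. It has at most $r+1$ elements, each with at most $n$ non-zero entries. A coordinate that vanishes on the basis vanishes on all of $\cF$. In particular, $f_r(n)$ is finite.

\subsection{Cutting at a site}

In this subsection $r=0$ and we write $f=f_0$.

\begin{lemma}\label{site}
For $n=a+b$ with $a,b\ge1$,
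\begin{equation}\label{recsite}
f(n)\le(n-1)\max\left\{f(a-1)f(b-1),\ \frac{f(a-1)f(b)}2,\ \frac{f(a)f(b-1)}2,\ \frac{f(a)f(b)}3\right\}.
\end{equation}
Consequently $f(n)\le\lambda^n$ for all $n$, where $\lambda=1.99$.
\end{lemma}

\begin{proof}
Let $\cF$ be a $0$-family. Then $|\cF|=\sum_v|P_v||Q_v|$, where $v$ runs over the states that occur at time $a$. All walks in $P_v$ have the same transition counts. Let $i_v\ge1$ be their common number of transitions into $v$. Similarly, let $j_v\ge1$ be the number of transitions out of $v$ in a walk of $Q_v$. Transitions $v\to v$ are included in both counts.

A member of $\cF$ with $x_a=v$ visits $v$ exactly $i_v+j_v-1$ times during the times $1,\dots,n-1$. This number is determined by the transition counts and the endpoints, so it is the same for every member of $\cF$. Hence
\begin{equation}\label{budget}
\sum_v(i_v+j_v-1)\le n-1.
\end{equation}
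Always $|P_v|\le f(a)$ and $|Q_v|\le f(b)$. If $i_v=1$, all walks in $P_v$ end with the same transition, and deleting it gives $|P_v|\le f(a-1)$. If $j_v=1$, then similarly $|Q_v|\le f(b-1)$. The number $i_v+j_v-1$ is at least $2$ if one of $i_v,j_v$ exceeds $1$, and at least $3$ if both do. In every case, then, $|P_v||Q_v|$ is at most $i_v+j_v-1$ times the maximum in (\ref{recsite}). Summing with (\ref{budget}) proves (\ref{recsite}).

Starting from $f(0)=f(1)=1$ and rounding down, (\ref{recsite}) gives the following bounds. The last row compares them with $g(n)=3\lambda^n/(4n)$.
\[
\begin{array}{|c|cccccccccc|}\hline
n&2&3&4&5&6&7&8&9&10&11\\ \hline
\hbox{choice of }a&1&1&2&2&3&3&3&3&3&5\\
\hbox{bound on }f(n)&1&2&3&4&6&12&21&32&72&120\\
\lfloor g(n)\rfloor&&&&4&7&13&23&40&73&132\\ \hline
\end{array}
\]
We show by induction that $f(n)\le g(n)$ for all $n\ge5$. Let $n\ge12$, $a=\lfloor n/2\rfloor$ and $b=\lceil n/2\rceil$, so that $a-1\ge5$. The four entries of the maximum are at most $\frac9{16}\lambda^n$ divided, respectively, by
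\[
\lambda^2(a-1)(b-1),\qquad2\lambda(a-1)b,\qquad2\lambda a(b-1),\qquad3ab.
\]
It suffices that each of these numbers is at least $\frac34n(n-1)$. For the last one this follows from $4ab\ge n^2-1$. The middle two exceed the first. For $n=12$ the first is $25\lambda^2>99$. For $n\ge13$ use $4(a-1)(b-1)\ge(n-1)(n-3)$ and $\lambda^2(n-3)\ge3n$. This completes the induction, and the table gives $f(n)\le\lambda^n$ for $n\le4$ as well.
\end{proof}

\subsection{Cutting at a bond}

For general $r$ we cut at a transition instead of a state.

\begin{lemma}\label{bond}
Every model of rank at most $r$ satisfies, for each integer $\ell\ge2$,
\[
\theta\le\frac1\ell\ln\psi(\ell),\qquad\psi(\ell)=4\ell(r+1)f_r(\ell-1).
\]
\end{lemma}

\begin{proof}
In an $r$-family of length $2\ell-1$ the middle transition takes at most $2\ell(r+1)$ values, by (\ref{support}). Once it is fixed, the parts before and after it lie in $r$-families of length $\ell-1$. Hence
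\[
f_r(2\ell-1)\le2\ell(r+1)f_r(\ell-1)^2,
\]
that is, $\psi(2\ell)\le\psi(\ell)^2$. Iterating gives $f_r(2^j\ell-1)\le\psi(\ell)^{2^j}$. Apply Lemma~\ref{block} with $n=2^j\ell-1$ and let $j\to\infty$.
\end{proof}

A walk of length $n=2k+1$ with known endpoints is determined by its $k$ even-numbered transitions. So (\ref{support}) gives $f_r(n)\le n^k(r+1)^k$. The sharp asymptotics in $r$ requires replacing the factor $n^k$ by a polynomial in $n$.

\begin{lemma}\label{large}
For fixed $n=2k+1\ge3$ and $r\to\infty$, we have $f_r(n)\le(n^2+o(1))\,r^k$.
\end{lemma}

\begin{proof}
Let $\cF$ be an $r$-family and $D$ the set of transitions that it uses, so that $|D|\le R=(r+1)n$. Describe a member of $\cF$ by its transitions $e_i=(x_{2i-1},x_{2i})$, $i=1,\dots,k$. Put $q=\lceil r^{1/3}\rceil$.

{\em Step 1: a short list of continuations.} Fix $i$ and a state $u$. For a state $z$, let $V(z)\subseteq D$ consist of the pairs $(v,v')$ with $v\ne u$ such that some member of $\cF$ has
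\[
(x_{2i-2},x_{2i-1},x_{2i},x_{2i+1})=(u,v,v',z).
\]
Build a set of states $Z$ greedily: add $z$ whenever $V(z)$ has more than $R/q$ elements not yet covered. The process stops with $|Z|\le q$. The union $U=U_{i,u}=\bigcup_{z\in Z}V(z)$ then satisfies
\begin{equation}\label{cover}
|V(z)\setminus U|\le R/q\quad\hbox{for every state }z.
\end{equation}
We claim that
\begin{equation}\label{list}
|U|\le R_0=r+q+q^2.
\end{equation}
Let $U'=U\setminus(Z\times Z)$. For each $e=(v,v')\in U'$ choose $z\in Z$ with $e\in V(z)$, and let $g_e$ be the count vector of the walk $(u,v,v',z)$. If $e$ and $e'$ are assigned the same $z$, splicing produces two members of $\cF$ that differ only by these two segments. Thus $g_e-g_{e'}$ lies in the direction space of the affine space in (ii). The vectors $g_e$ therefore span a space of dimension at most $r+q$.

These vectors are linearly independent. To check this, keep only the coordinates in $U'$. The transition $(u,v)$ disappears, since no pair in $U$ begins with $u$. If $v'\in Z$, the transition $(v',z)$ disappears as well, and $g_e$ becomes the unit vector at $e$. If $v'\notin Z$, then $g_e$ becomes the unit vector at $e$, plus possibly the unit vector at $(v',z)$, which is a pair of the previous kind. The resulting square matrix is triangular with unit diagonal. Hence $|U'|\le r+q$, which gives (\ref{list}).

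{\em Step 2: counting.} For a member of $\cF$, call the index $i$ a {\em loop} if $x_{2i-2}=x_{2i-1}$. Call it {\em stray} if it is not a loop and $e_i\notin U_{i,x_{2i-2}}$.

The transitions $e_j$ with $j\ne i$, together with the endpoints, determine $x_{2i-2}$ and $x_{2i+1}$. By (\ref{cover}), at most $kR^{k-1}\cdot R/q$ members have a stray index.

If a member has loops at two given indices, deleting these two steps leaves a walk of length $2k-1$ with the same endpoints and with transitions in $D$. There are at most $R^{k-1}$ such walks. So at most $k^2R^{k-1}$ members have two or more loops.

For the remaining members, fix the loop index if there is one, and choose $e_1,\dots,e_k$ in order. There are at most $R$ choices at the loop index, and at most $R_0$ at every other index, by (\ref{list}). Altogether
\[
|\cF|\le R_0^k+kRR_0^{k-1}+kR^k/q+k^2R^{k-1}=(1+kn+o(1))\,r^k,
\]
and $1+kn\le n^2$.
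\end{proof}

\section{The largest entropy of MAP estimation}\label{ent}

\subsection{The generic regime $r=0$}

\begin{theorem}\label{t1}
Let $S$ and $A$ be finite, let $\pi$ be any emission matrix, and let $G$ be any strongly connected graph on $S$. For every $p\in{\cal M}_G$ with $r=0$, and hence for almost every $p\in{\cal M}_G$,
\[
\theta\le\ln1.99,\qquad\hbox{and}\qquad\cN_0(\by)\le K^2\,1.99^{N-1}
\]
for all $N$ and all $\by\in A^N$ of positive probability.
\end{theorem}

\begin{proof}
Ground sets are $0$-families, so Lemma~\ref{site} bounds their size by $\lambda^n$. Letting $n\to\infty$ in Lemma~\ref{block} gives the first inequality. The MAP solutions with given $x_1$ and $x_N$, if there are any, form a ground set of length $N-1$. This gives the second inequality. By Lemma~\ref{generic}, $r=0$ almost everywhere.
\end{proof}

The emission matrix may have any symmetries, provided it is fixed before $p$ is chosen. In particular, the theorem covers generic hidden chains of any finite order. Their states are tuples, $G$ is the graph of overlapping tuples, and the emission depends on the last entry.

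\subsection{The resonant regimes $r\ge1$}

Let $\theta_{\max}(r)$ be the supremum of $\theta$ over all finite models of resonance rank at most $r$.

\begin{theorem}\label{t2}
For $r\ge1$,
\[
\ln\lfloor\sqrt r\rfloor\le\theta_{\max}(r)\le\tfrac12\ln[8(r+1)].
\]
Moreover, $\theta_{\max}(r)=\frac12\ln r+o(1)$ as $r\to\infty$.
\end{theorem}

\begin{proof}
For the lower bound take $K=\lfloor\sqrt r\rfloor$, $p(v|u)=1/K$, and emissions that do not depend on the state. All $K^N$ sequences are solutions, and the rank is at most $K^2\le r$. The upper bound is Lemma~\ref{bond} with $\ell=2$.

Now fix $\ell=2k+2\ge4$. Lemma~\ref{large} gives $\psi(\ell)\le(4\ell^3+o(1))\,r^{\ell/2}$. By Lemma~\ref{bond},
\[
\limsup_{r\to\infty}\left[\theta_{\max}(r)-\tfrac12\ln r\right]\le\frac{\ln(4\ell^3)}{\ell}.
\]
The right-hand side tends to zero as $\ell\to\infty$.
\end{proof}

Together with Lemma~\ref{generic}, this gives a phase rule for the entropy. For any $G$ and $\pi$, the transition matrices with $\theta\ge t$ lie in a countable union of submanifolds of codimension at least $(1-o(1))e^{2t}$. Here $o(1)\to0$ as $t\to\infty$, uniformly in $G$ and $\pi$. To leading order, no model reaches a given large entropy with fewer relations than the uniform one, however many states it uses.

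\subsection{Entropy that survives perturbations}

We now bound how far Theorem~\ref{t1} can be improved. Let $\theta^*$ be the least number such that, for all finite $S$ and $A$, we have $\theta\le\theta^*$ for almost every pair $(p,\pi)$ with strictly positive entries.

A {\em pattern} of length $n$ consists of finite sets $S$ and $A$, arbitrary real costs $J$ and $h$, a word $\bw\in A^{n-1}$, and two endpoints. No normalization is imposed on the costs. The pattern is {\em stable} if all minimizers of (\ref{energy}) have the same transition counts $c(\bx)$ and the same emission counts
\[
d_{vy}(\bx)=\#\{1\le k\le n-1:\ x_k=v,\ w_k=y\}.
\]
A small change of the costs leaves the ground set of a stable pattern unchanged, since its members stay tied and all other walks stay worse.

Let $m_n$ be the largest size of the ground set of a stable pattern of length $n$. Then $m_n\le f_0(n)\le\lambda^n$. The number $m_n$ can be found by a finite computation. The minimizers use at most $n+1$ states and the word uses at most $n-1$ symbols, so only finitely many words and endpoints need be tried. For each choice, the stable ground sets are the sets of walks that are mapped to a common vertex of the convex hull of the points $(c(\bx),d(\bx))$.

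\begin{theorem}\label{t3}
For every $n\ge1$,
\begin{equation}\label{sandwich}
\frac{\ln m_n}{n+1}\le\theta^*\le\frac{\ln(4n\,m_n)}{n},
\end{equation}
and the two bounds differ by at most $\ln(8n)/n$. Furthermore,
\[
\tfrac17\ln6\le\theta^*\le\ln1.99.
\]
For every $t<\theta^*$ there are finite $S$ and $A$, and a non-empty open set of strictly positive pairs $(p,\pi)$, on which $\theta_0>t$.
\end{theorem}

\begin{proof}
{\em The upper bound.} We may assume $K\ge2$. Fix a word and two walks with the same length and endpoints but different $(c,d)$. If $|A|=1$, then $c$ and the endpoints determine $d$. So in all cases the counts differ at an entry of a row of $p$ or $\pi$ that has at least two entries. The difference of the two energies is real-analytic in $(p,\pi)$. It diverges when this entry tends to zero and the others stay away from zero, so it vanishes only on a null set. There are countably many such conditions. Thus for almost every model all ground sets come from stable patterns.

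In a stable pattern of length $2n$ all minimizers visit the same states in their interior, so their middle state takes fewer than $2n$ values. Fix such a value. Every minimizer for either half can be inserted into a minimizer for the whole, so both halves are stable patterns. Therefore $m_{2n}\le2n\,m_n^2$, or $4(2n)m_{2n}\le(4n\,m_n)^2$. Lemma~\ref{block}, applied with length $2^jn$ and $j\to\infty$, gives the upper bound in (\ref{sandwich}).

{\em From a pattern to an HMM.} The difficulty in the lower bound is that the model must itself produce the word of the pattern almost periodically. We add a clock that does so, and split each clock state into many copies so that MAP avoids the clock.

Take a stable pattern $(S_0,A_0,J,h,\bw)$ with endpoints $s,s'$ and with $m_n$ minimizers. Add two symbols $\sigma,\tau$. Put $h(s,\sigma)=h(s',\tau)=0$, and give all other pairs involving $\sigma$ or $\tau$ a cost larger than $2(\max J-\min J)$. Define the word $W=(W_0,\dots,W_n)=(\sigma,\bw,\tau)$. After adding one constant to all of $J$ and another to all of $h$, we may assume that $\sum_ve^{-J(u,v)}<1$ and $\sum_ye^{-h(u,y)}<1$ for all $u\in S_0$.

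Let $C=\mathbb Z_{n+1}\times\{1,\dots,L\}$, $S=S_0\cup C$ and $A=A_0\cup\{\sigma,\tau,\dagger\}$. Define a reference model as follows.
\begin{itemize}
\item A state $u\in S_0$ moves to $v\in S_0$ with probability $e^{-J(u,v)}$, and otherwise to a uniformly chosen state of $C$. It emits $y\ne\dagger$ with probability $e^{-h(u,y)}$, and otherwise emits $\dagger$.
\item A state $(j,l)\in C$ moves to each $(j+1,l')$ with probability $1/L$. It emits $W_j$.
\end{itemize}
Choose $\gamma>0$ smaller than all transition probabilities within $S_0$ and all emission probabilities of states in $S_0$. This choice does not depend on $L$. Then choose $L>2\gamma^{-3}$.

Fix $\varepsilon>0$. All strictly positive models close enough to the reference model have the following properties, and they form a non-empty open set.
\begin{itemize}
\item[(a)] Transitions within $S_0$ and emissions from $S_0$ have probability above $\gamma$. Every transition to a state of $C$ has probability below $2/L<\gamma^3$.
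\item[(b)] At a site with symbol $\sigma$ (respectively $\tau$), using a state of $S_0$ other than $s$ (respectively $s'$) raises the emission cost by more than twice the range of $J$ on $S_0\times S_0$.
\item[(c)] Among walks in $S_0$ from $s$ to $s'$, the minimizers of $E_\bw$ are the original $m_n$ walks.
\item[(d)] The probability that $W$ is observed at a given position exceeds $\frac1{n+1}-\varepsilon$.
\end{itemize}
Properties (a) and (b) are strict inequalities, and (c) is stability. For (d), note that $C$ is the only closed class of the reference model. Its stationary distribution is therefore unique and uniform on $C$, and gives $W$ probability $1/(n+1)$. By uniqueness, the stationary distributions of nearby models converge to it.

Fix such a model, any $\by$, and a MAP solution $\bx$. Consider a maximal run of $k$ consecutive states of $\bx$ in $C$. If the run does not start at time $1$, the factors of the joint probability that involve it have product less than $\gamma^{3k}$. Replacing the run by states of $S_0$ makes this product at least $\gamma^{2k+1}\ge\gamma^{3k}$, which contradicts optimality. If the run starts at time $1$, the product is at most $\gamma^{3k-3}$, while replacing the run by the state $s$ gives at least $p_{\rm st}(s)\gamma^{2k}$. Hence $k\le k_0$, with $k_0$ independent of $N$ and $\by$. So $\bx$ stays in $S_0$ after time $k_0$.

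Now take an occurrence of $W$ in $\by$ that starts after time $k_0+1$. By (b), $\bx$ equals $s$ at its first site and $s'$ at its last, since otherwise changing that one state would lower the energy. By (c), the segment between these sites is one of $m_n$ tied walks and may be replaced by any other. Different occurrences of $W$ are disjoint, because $\sigma$ appears only at the start of $W$. The replacements are therefore independent, and each occurrence contributes a factor $m_n$ to $\cN_0(\by)$. With (d) we obtain
\begin{equation}\label{open}
\theta_0\ge\Big(\frac1{n+1}-\varepsilon\Big)\ln m_n
\end{equation}
on the whole open set. This proves the lower bound in (\ref{sandwich}).

Since $m_n\le\lambda^n\le2^n$, the two bounds in (\ref{sandwich}) differ by at most $\ln(8n)/n$. Both therefore converge to $\theta^*$, and $\theta^*\le\ln\lambda$. Taking $n$ large and $\varepsilon$ small in (\ref{open}) proves the last assertion of the theorem.

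{\em An explicit pattern.} Take five states forming three cycles through a state $u$:
\[
u\to u,\qquad u\to v\to u,\qquad u\to v_1\to v_2\to v_3\to u.
\]
Give cost $1$ to the first transition of each cycle, cost $0$ to the other transitions of these cycles, and cost $4$ to all remaining transitions. A closed walk at $u$ along the cycles costs the number of cycles it traverses. The only way to write $7$ as a sum of at most three terms from $\{1,2,4\}$ is $1+2+4$. So the cheapest closed walks of length $7$ at $u$ are the six orderings of the three cycles. They all have the same transition counts and the same numbers of visits to each state.

For length $7k$, let both endpoints be $u$. Let $w_i=1$ if $7$ divides $i$, and $w_i=0$ otherwise. Put $h(x,1)=9$ for $x\ne u$, and $h=0$ in all other cases. Every minimizer is then at $u$ at all multiples of $7$, and has six independent choices in each block. The pattern is stable, so $m_{7k}\ge6^k$. Letting $k\to\infty$ in (\ref{sandwich}) gives $\theta^*\ge\frac17\ln6$.
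\end{proof}

\section{Discussion}

We examined how far the exponential degeneracy found in \cite{ag} extends to general finite HMMs. It persists on open sets of parameters, which agrees with the expectation expressed there. Its rate, however, stays bounded as the model grows. A generic model of any size has less entropy than one free binary spin per site, and a large entropy $\theta$ needs about $e^{2\theta}$ exact relations among the transition probabilities.

Earlier results on this entropy concern particular models. Residual entropy of frustrated random chains was computed by Derrida, Vannimenus and Pomeau \cite{dvp}. The analysis of \cite{ag} was extended to several binary channels by Halder and Adhikary \cite{ha}, and the domain structure of the binary solutions was described in \cite{ag2}. For general models, $\theta_0$ is bounded by the conditional entropy rate of the hidden process given the observations. That rate is close to $\ln K$ for all nearly uniform models, generic or not. We know of no earlier bound for generic models that is uniform in $K$.

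The closest work on general models is geometric. Pachter and Sturmfels \cite{ps} associate generic MAP solutions with vertices of a Newton polytope and bound the number of vertices. Kuo \cite{kuo} studies these vertices for Markov chains. He notes that optimal paths can tie by reordering their transitions, and that other ties occupy a null set of parameters. This observation underlies Section~\ref{res}, and the polytope description of $m_n$ comes from these two papers. Our question is the complementary one of how many sequences can lie over a single vertex. The fact that paths with different partial counts cannot merge when the total count is conserved is also used by Zhang and Alanwar \cite{za}, for bounds that depend on the width of a layered graph. Here the conserved counts are those of the transitions themselves, and this is what removes the dependence on the width.

Two questions remain open. The first is the value of $\theta^*$. Theorem~\ref{t3} determines it in principle to any precision, but our explicit bounds are about $0.369$ and $0.993$ bit, and we do not know whether the three cycles of lengths $1,2,4$ can be beaten. The second concerns accuracy. In our examples the hidden process spends most of its time in the clock, which the MAP solutions avoid, so the estimate is poor. It would be interesting to find the largest generic entropy that is compatible with a given error rate.

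\end{document}
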